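\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PoA}{\mathrm{PoA}}

\title{The price of anarchy of when to arrive\\ at a stochastic queue}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Customers who share a preferred arrival time choose independently when to join a first-come first-served queue, and pay for earliness, tardiness and waiting. In the fluid approximation of this game the equilibrium costs exactly twice the social optimum. We determine the worst case of this ratio in the stochastic game itself, where the optimum is the best common arrival distribution. With one server the price of anarchy is at most 2, for every distribution of the number of customers, every distribution of the service times and all cost rates, and this bound is tight. With $m$ servers and exponential or constant service times the worst case is exactly $m+1$, a dependence that the fluid model does not show. For arbitrary service times it lies between $m+1$ and $4(m+1)$. For one server and convex costs of degree $d$ it is exactly $d+1$. The bounds also hold in the concert queueing game. Under general opening and closing times no uniform bound exists, but with a Poisson population the equilibrium never costs more than the optimum for twice the demand.
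\end{abstract}

\section{Introduction}

Commuters on their way to work, and employees on their way to lunch, mostly want to arrive at the same moment. Each of them weighs the inconvenience of another hour against the queue he expects to find, and none of them counts the delay he causes to those behind him. How much is lost in this way? The usual measure is the \emph{price of anarchy} (PoA), the ratio between the social cost in equilibrium and the smallest achievable social cost.

When the customers are drops of a fluid, the answer is classical and equals 2. Real queues have finitely many customers, whose number and service times are random. For such queues the equilibrium is described by a system of differential equations that has to be solved numerically, and even less is known about the optimum. For this reason Sherzer and Kerner~\cite{SK}, who studied the game with earliness, tardiness and waiting costs, computed the PoA only in its fluid version. To our knowledge, no bound that is uniform in the parameters has been known for the stochastic game.

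In this paper we find such bounds, and they are sharp. For the linear costs of~\cite{SK} and unconstrained arrival times, the supremum of the PoA over all populations and cost rates is as follows.
\begin{center}
\begin{tabular}{lll}
servers & service times & worst PoA\\ \hline
$1$ & arbitrary & $2$\\
$m$ & exponential or constant & $m+1$\\
$m$ & arbitrary & between $m+1$ and $4(m+1)$
\end{tabular}
\end{center}
Thus, with one server, randomness never makes the ratio worse than in the fluid model. With several servers it can, although the fluid model sees only their total capacity. We also treat convex costs, which were proposed for further study in~\cite{SK}, and we confirm the numerical observation made there that arrivals start earlier in the stochastic model than in the fluid one.

The proof computes neither the equilibrium nor the optimum. Take any arrival plan and look at its cheapest fraction $p$ of the customers. Stretch their arrival times away from the preferred time, and send the \emph{whole} population according to the stretched plan. A stretch by $1/p$ for one server, or by $1/p^m$ for $m$ exponential servers, makes up for the extra customers: costs grow by at most the stretch factor. On the other hand, no plan can give every customer less than the equilibrium cost $c$. Hence the $p$-quantile of the costs in the original plan is at least $p^mc$, and their mean is at least $c/(m+1)$.

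Section~\ref{sec:lit} explains the choice of benchmark and reviews earlier work. Section~\ref{sec:model} defines the models. Section~\ref{sec:free} proves the bounds and their tightness for unconstrained arrival times, and Section~\ref{sec:cons} adds opening and closing times. Section~\ref{sec:concl} concludes.

\section{Motivation and literature review}\label{sec:lit}

\subsection{Motivation}

In the fluid model a planner removes the queue altogether, by letting customers in at the service rate. In the stochastic model this is impossible. Random arrivals and services create waiting at any rate, and the planner has to trade it against idle servers. Randomness thus raises both sides of the ratio, and the fluid value gives no guarantee for a finite system.

We compare the equilibrium with the best arrival distribution that is used independently by all customers. This is the benchmark of Hassin and Kleiner~\cite{HK}. It is also exactly what a toll on the arrival time can achieve in a symmetric equilibrium. Indeed, any distribution can be sustained by a toll that equalizes costs on its support and is prohibitive elsewhere. A bound of 2 therefore says that no such toll can save more than half of the social cost. With a Poisson population, recommending different distributions to different types of customers, drawn independently of the service times, adds nothing: the resulting arrival process is that of the mixture.

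A scheduler who watches the server and summons customers one by one is a different benchmark, and no uniform bound holds against him. In the two-customer game of~\cite{JS}, with waiting and tardiness rates $\alpha,\beta$ and service rate $\mu$, each customer pays $\sqrt{\beta(2\alpha+\beta)}/\mu$ in equilibrium. Such a scheduler achieves $\beta/(2\mu)$ per customer, whatever $\alpha$ is.

\subsection{Literature review}

The fluid bottleneck model is due to Vickrey~\cite{V}, and the halving of its cost by an optimal toll is worked out by Arnott, de Palma and Lindsey~\cite{ADL}. Jain, Juneja and Shimkin~\cite{JJS} obtained a PoA of 2 in the fluid concert queueing game, where service starts at a fixed time. Honnappa and Jain~\cite{HJ} studied fluid networks, and Juneja, Raheja and Shimkin~\cite{JRS} found the value 2 again when the fluid volume is random. Recent guarantees for static tolls, by Jalota, Di and Elmachtoub~\cite{JDE}, also concern fluid models.

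The stochastic game was introduced by Glazer and Hassin~\cite{GH}. Hassin and Kleiner~\cite{HK} forbade early arrivals and studied the social optimum numerically. Haviv~\cite{H} added tardiness costs, Sherzer and Kerner~\cite{SK} added earliness costs, and Breinbjerg~\cite{B} allowed general service times and nonlinear costs. Haviv and Ravner treated a multi-server loss system~\cite{HR15} and surveyed the field~\cite{HR}.

The closest earlier result is by Juneja and Shimkin~\cite{JS}. For the stochastic concert game with one exponential server, they show that the PoA exceeds 2 and tends to 2 as the population grows. Their scheduler is not restricted to a common arrival distribution, so there is no conflict with our bound. Babaioff and Oren~\cite{BO} bound the PoA in a different, discrete-time game, in which customers observe the system before entering.

Three ingredients of our proofs have precedents. Lemma~\ref{lem:minmax} adapts the first-crossing coupling that is used in~\cite{SK} to prove uniqueness. The single-server case of Lemma~\ref{lem:thin} is the classical convexity of waiting times in service times; see~\cite{St}. The form of Theorem~\ref{thm:double} is borrowed from the bicriteria theorem of Roughgarden and Tardos~\cite{RT} for static routing.

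\section{The models}\label{sec:model}

\subsection{The stochastic model}

There are $m$ identical servers and one first-come first-served queue, with ties broken uniformly at random. The preferred time is 0. Arrivals are admitted during $I=\{t\in\mathbb R:-T_1\le t\le T_2\}$, where $T_1,T_2\in[0,\infty]$, and everyone admitted is served.

We describe the game as seen by a tagged customer. He faces $N$ other customers, with service times $X_1,\dots,X_N$ and total work $Z=\sum_iX_i$. Unless stated otherwise, the joint law of $(N,X_1,\dots,X_N)$ is arbitrary. For a random population, $N+1$ has the size-biased law of its size, and the expected total cost is the mean population times the expected cost of the tagged customer. In the \emph{Poisson model}, $N$ is Poisson with mean $\lambda$, and the $X_i$ are positive, i.i.d.\ with mean $1/\mu$, and independent of $N$.

A customer who arrives at $t$ and waits $w$ pays $\psi(t,w)\ge0$. The \emph{linear cost} of~\cite{SK} is the case $d=1$ of
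\begin{equation}\label{eq:psi}
\psi_d(t,w)=\beta_1(t^-)^d+\alpha w^d+\beta_2\big((t+w)^+\big)^d,\qquad \alpha,\beta_1,\beta_2>0 .
\end{equation}
More generally, we say that $\psi$ has \emph{degree} $d\ge1$ if it is continuous, it is convex and nondecreasing in $w$, $\psi(t,0)\to\infty$ as $|t|\to\infty$, and
\begin{equation}\label{eq:degree}
\psi(kt,kw)\le k^d\psi(t,w)\qquad\text{for all }k\ge1 .
\end{equation}
For example, Vickrey's cost $\alpha w+\beta_1(t+w)^-+\beta_2(t+w)^+$ with $\alpha\ge\beta_1$ has degree 1. We assume that $\psi$ has degree $d$ and that $\E Z^d<\infty$. By~\eqref{eq:degree}, $\psi(t,w)$ is at most a constant times $(1+|t|+w)^d$, which justifies the uses of dominated convergence below.

Let $W(t;a,x)$ be the wait of a customer who arrives at $t$ behind $n$ customers with arrival times $a_1\le\dots\le a_n\le t$ and service times $x_1,\dots,x_n$. It is given by the recursion of Kiefer and Wolfowitz~\cite{KW}. Start with $V=(-\infty,\dots,-\infty)\in[-\infty,\infty)^m$. For $j=1,\dots,n$, replace the smallest entry $V_{\min}$ by $\max(a_j,V_{\min})+x_j$. At the end, $W=(V_{\min}-t)^+$. The following properties follow by induction.
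\begin{enumerate}
\item[(W1)] $W$ is continuous, nondecreasing in $a$ and in $x$, and at most $\sum_jx_j$. Deleting customer $j$ is the same as setting $x_j=0$.
\item[(W2)] $W(kt;ka,kx)=kW(t;a,x)$ for $k>0$.
\item[(W3)] Lowering one $x_j$ by $\varepsilon$ lowers $W$ by at most $\varepsilon$.
\end{enumerate}

A strategy is a distribution function $F$ on $I$. Let $\tau_F(u)=\inf\{t:F(t)\ge u\}$. We realize $F$, including the tie-breaking, as follows. Each customer draws an independent uniform \emph{label} $U\in(0,1)$ and arrives at $\tau_F(U)$, and service starts in the order of the labels. For $t\in I$ and $v\in[F(t-),F(t)]$, let $C_F(t,v)$ be the expected cost of arriving at $t$ behind exactly the customers with labels below $v$. It is nondecreasing in $v$. The expected cost of arriving at $t$ is
\[
C_F(t)=\int_0^1C_F\big(t,(1-r)F(t-)+rF(t)\big)\,dr ,
\]
and the expected cost of label $u$ is $L_F(u)=C_F(\tau_F(u),u)$. The social cost per customer and its optimal value are
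\[
J(F)=\int C_F\,dF=\int_0^1L_F(u)\,du,\qquad \OPT=\inf_GJ(G).
\]
The strategy $F$ is a (symmetric Nash) \emph{equilibrium} with cost $c=J(F)$ if $C_F(t)\ge c$ for all $t\in I$. The PoA is the supremum of $c/\OPT$ over the equilibria. An upper bound $\PoA\le K$ means that $c\le K\cdot\OPT$ for all of them.

\begin{lem}\label{lem:exist}
An equilibrium exists. The support of any equilibrium $F$ with cost $c$ lies in $\{t:\psi(t,0)\le c\}$. Let $t_a$ and $t_b$ be its smallest and largest points. If $t_b>-T_1$, then $C_F(t_b,1)=c$. If $T_1=\infty$, then also $\psi(t_a,0)=c$.
\end{lem}

\begin{proof}
We first note a continuity property. Suppose that $F_n\to F$ weakly, $t_n\to t$ and $v_n\to v$, with $v_n\in[F_n(t_n-),F_n(t_n)]$. Then $v\in[F(t-),F(t)]$ and
\begin{equation}\label{eq:cont}
C_{F_n}(t_n,v_n)\to C_F(t,v).
\end{equation}
Indeed, almost surely no label equals $v$ or is a discontinuity point of $\tau_F$. So the same customers are eventually ahead, their arrival times converge, and (W1) applies.

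Take finite grids that contain 0 and the finite endpoints of $I$, and become dense in $I$. On each grid the costs are continuous in the strategy, so Kakutani's theorem gives an equilibrium $F_n$ of the restricted game. Its cost $c_n$ is at most $C_{F_n}(0)\le\E\psi(0,Z)$, so the supports lie in a common compact set. Pass to a weak limit $F$. By~\eqref{eq:cont}, $L_{F_n}\to L_F$ almost everywhere and boundedly, so $c_n\to c:=J(F)$. If $s\in I$ is not an atom of $F$, then approximating $s$ by grid points gives $C_F(s)\ge c$. Letting such $s$ increase to $t$ gives
\begin{equation}\label{eq:left}
C_F(t,F(t-))\ge c\qquad\text{for all }t\in I,\ t>-T_1,
\end{equation}
and hence $C_F(t)\ge c$. If $t=-T_1$ is finite, then along a subsequence $F_n(t)\to v\le F(t)$, and
\[
c\le\lim C_{F_n}(t)=\int_0^1C_F(t,rv)\,dr\le C_F(t).
\]
So $F$ is an equilibrium.

Now let $F$ be any equilibrium. Then $\psi(t,0)\le C_F(t)=c$ for $F$-almost every $t$, which locates the support. Inequality~\eqref{eq:left} holds by the same limit as before, so $L_F(u)\ge c$ whenever $\tau_F(u)>-T_1$. The remaining labels, if any, have average cost $C_F(-T_1)\ge c$. Since $\int L_F=c$, we get $L_F(u)=c$ for almost every $u$ with $\tau_F(u)>-T_1$. Let $u\uparrow1$ or $u\downarrow0$ along such labels and use~\eqref{eq:cont}.
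\end{proof}

\subsection{The fluid model}

We use the fluid model only for comparison. A volume $\lambda$ of drops is served at rate $\mu$, with the cost $\psi_d$ and no time constraints. Let $c_f$ be the level at which the interval $I_f=\{t:\psi_d(t,0)\le c_f\}$ has length $\lambda/\mu$, that is,
\begin{equation}\label{eq:cf}
(c_f/\beta_1)^{1/d}+(c_f/\beta_2)^{1/d}=\lambda/\mu .
\end{equation}
Drops that are spread uniformly over $I_f$ never wait, and they pay $c_f/(d+1)$ on average. For $d=1$ it is shown in~\cite{SK} that this plan is optimal, and that in equilibrium the drops arrive during $I_f$ and each pays $c_f$.

\section{The case without opening and closing time constraints}\label{sec:free}

In this section $T_1=T_2=\infty$.

\subsection{Upper bounds in the stochastic model}

We say that service is \emph{exponential} if, given $N$, the $X_i$ are i.i.d.\ exponential with rate $\mu$, and that it is \emph{constant} if they are all equal. We write $|A|$ for Lebesgue measure.

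\begin{thm}\label{thm:main}
Let the cost have degree $d$, and let the law of $N$ be arbitrary.
\begin{enumerate}
\item[(a)] If $m=1$, then $\PoA\le d+1$.
\item[(b)] If service is exponential or constant, then $\PoA\le md+1$.
\item[(c)] In all cases, $\PoA\le4^d(md+1)$.
\item[(d)] If service is exponential and the cost is linear, then every equilibrium cost $c$ satisfies
\[
c\le2\,\OPT+\frac{(m-1)(\alpha+\beta_2)}{m\mu}.
\]
\end{enumerate}
More precisely, put $\theta(p)=p$, $p^m$ and $p^m/4$ in cases (a), (b) and (c), respectively. Then for every equilibrium cost $c$, every strategy $G$ and every $p\in(0,1)$,
\begin{equation}\label{eq:quantile}
\big|\{u:L_G(u)<\theta(p)^dc\}\big|\le p .
\end{equation}
\end{thm}

The proof needs three lemmas. The first says that no plan is better than the equilibrium for every label. It holds for any $T_1,T_2$, and it uses only (W1) and the monotonicity of $\psi$ in $w$.

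\begin{lem}\label{lem:minmax}
Let $F$ be an equilibrium with cost $c$. Let $A\subset(0,1)$ be compact with $|A|>0$, and let $\sigma:A\to I$ be nondecreasing. Suppose that the $N$ other customers draw independent labels uniformly from $A$, that label $u$ arrives at $\sigma(u)$, and that service starts in the order of the labels. Then some label $u_0\in A$ has expected cost at least $c$.
\end{lem}

\begin{proof}
The function $\nu(u)=|A\cap(0,u]|/|A|$ is continuous and nondecreasing. The set $\{u\in A:\nu(u)\ge F(\sigma(u))\}$ contains $\max A$. Let $u_0\in A$ be its infimum, and put $t_0=\sigma(u_0)$. Since $\nu$ is continuous and $F\circ\sigma$ is nondecreasing,
\[
\nu(u_0)\ge F(t_0),\qquad \nu(u)<F(\sigma(u))\quad\text{for }u\in A,\ u<u_0 .
\]
Let $U_i$ be the labels in $A$. The variables $\nu(U_i)$ are independent and uniform on $(0,1)$, and almost surely they are in the same order as the $U_i$. Use them as the labels of the same customers under $F$. If $\nu(U_i)<F(t_0)$, then $U_i<u_0$. Therefore $\nu(U_i)<F(\sigma(U_i))$, which gives $\tau_F(\nu(U_i))\le\sigma(U_i)$.

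Thus everyone who is ahead of position $(t_0,F(t_0))$ under $F$ is also ahead of $u_0$ under $\sigma$, where he arrives no earlier. By (W1), the expected cost of $u_0$ is at least $C_F(t_0,F(t_0))\ge C_F(t_0)\ge c$.
\end{proof}

The next two lemmas compare deleting customers at random with shortening all service times. Fix $a_1\le\dots\le a_n\le t$, and abbreviate $W(x)=W(t;a,x)$. Fix $p\in(0,1)$, and let $\xi_1,\dots,\xi_n$ be independent Bernoulli$(p)$ variables, independent of the service times. Write $\xi x=(\xi_1x_1,\dots,\xi_nx_n)$.

\begin{lem}\label{lem:thin}
For a fixed vector $x$, the inequality $\E W(\xi x)\ge W(\theta x)$ holds with
(i) $\theta=p$ if $m=1$;
(ii) $\theta=p^m$ if all the $x_j$ are equal;
(iii) $\theta=p^m/4$ in general.
\end{lem}

\begin{proof}
(i) Here $W(x)=\max_j\big(a_j+\sum_{i\ge j}x_i-t\big)^+$ is convex in $x$, so Jensen's inequality applies.

(ii) Put $a_{n+1}=t$. If all service times equal $D$, the tagged customer starts at $\max_{0\le k\le n/m}(a_{n+1-km}+kD)$. Let $k$ attain this maximum when $D$ is replaced by $p^mD$. Split the last $km$ customers into $k$ blocks of $m$, and let $B$ be the number of blocks in which every $\xi_j$ is 1. Keeping only these blocks shows that $t+W(\xi x)\ge a_{n+1-km}+BD$. Since $\E B=kp^m$, the claim follows.

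(iii) We first treat a batch. Let $M(y)=W(0;0,y)$ be the wait behind customers with service times $y$ who all arrive together with the tagged one. We claim that
\begin{equation}\label{eq:batch}
\E M(\xi z)\ge p^mM(z)\qquad\text{for every }z .
\end{equation}
For any $y$, let $\hat y_j\le y_j$ be the service that $j$ receives before time $M(y)$. All servers are busy until then, so $\sum_j\hat y_j=mM(y)$ and $M(\hat y)=M(y)$. Let $y^{-j}$ denote $y$ with its $j$th entry set to zero. By (W1) and (W3), $M(y^{-j})\ge M(\hat y^{-j})\ge M(y)-\hat y_j$. Hence the polynomial $h(p)=\E M(\xi z)$ satisfies
\[
ph'(p)=\E\sum_j\big[M(\xi z)-M((\xi z)^{-j})\big]\le mh(p).
\]
So $h(p)/p^m$ is nonincreasing, which proves~\eqref{eq:batch}.

Now put $k=4/p^m$. It suffices to show that $\E W(k\xi x)\ge W(x)$ for every $x$, and we may assume that $W(x)>0$. Shift time so that $t+W(x)=0$. Then all arrival times are negative. Let $S_j$ be the time at which $j$ starts service under $x$, with $a_{n+1}=t$ and $S_{n+1}=0$. Let $i\le n+1$ be the smallest index with $S_i\ge a_i/2$, and write $a_i=-2\Delta$. Customer $i$ waits throughout $[-2\Delta,-\Delta)$, so during this interval all servers are busy with customers $j<i$. Let $z_j$ be the service that $j$ receives in it. Serving the amounts $z_j$ as a batch, in their order, reproduces the schedule on this interval. Therefore $M(z)=\Delta$.

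Call $j$ \emph{old} if $z_j>0$ and $a_j<-4\Delta$. By the choice of $i$, an old customer has $S_j<a_j/2<-2\Delta$. So he is in service at time $-2\Delta$, and there are at most $m$ old customers. Moreover, $x_j\ge z_j+(-2\Delta-a_j/2)$, and the term in parentheses is positive. Since $k\ge2$,
\begin{equation}\label{eq:old}
a_j+kx_j\ge-4\Delta+kz_j .
\end{equation}

Consider the system with service times $k\xi x$, and delete the customers with $z_j=0$. The old customers who remain are first in line and start service on arrival. By~\eqref{eq:old}, each of them still needs at least $kz_j$ at time $-4\Delta$. Every other remaining customer arrives at $-4\Delta$ or later and needs at least $kz_j$. The tagged customer also arrives after $-4\Delta$. By the monotonicity of the recursion, he starts no earlier than behind a batch $k\xi z$ released at $-4\Delta$:
\[
t+W(k\xi x)\ge-4\Delta+kM(\xi z).
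\]
By~\eqref{eq:batch}, the mean of the right side is at least $-4\Delta+kp^m\Delta=0=t+W(x)$.
\end{proof}

For exponential service the factor 4 can be removed by averaging over the service times.

\begin{lem}\label{lem:exp}
Let $X=(X_1,\dots,X_n)$ be i.i.d.\ exponential with rate $\mu$. Let $\phi$ be convex and nondecreasing, with at most polynomial growth. Then
\begin{equation}\label{eq:exp1}
\E\phi(W(\xi X))\ge\E\phi(W(p^mX)).
\end{equation}
If $\phi$ is $\ell$-Lipschitz, then also
\begin{equation}\label{eq:exp2}
\E\phi(W(\xi X))\ge\E\phi(W(pX))-(1-p)\frac{(m-1)\ell}{m\mu}.
\end{equation}
\end{lem}

\begin{proof}
By continuity we may assume that $a_1<\dots<a_n<t$. Let $g=\E\phi(W(X))$, and let $g_j$ be the same quantity with customer $j$ deleted. A dot denotes the operator $-\mu\,\partial/\partial\mu$. The main step is the inequality
\begin{equation}\label{eq:elastic}
\sum_j(g-g_j)\le\dot g+(m-1)\min\Big\{\dot g,\frac{\ell}{m\mu}\Big\},
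\end{equation}
where $\ell=\infty$ is allowed.

Let $Q(s)$ be the number of customers in the system. It rises by one at each $a_j$, and falls by one at rate $\mu r(Q)$, where $r(q)=\min(q,m)$. Let $v(s,q)$ be the expectation of $\phi(W)$ when the system is started from $Q(s)=q$. Put $\delta(s,q)=v(s,q)-v(s,q-1)$ for $q\ge1$, and $\delta(s,0)=0$. The backward equations are
\begin{equation}\label{eq:back}
\partial_sv(s,q)=\mu r(q)\delta(s,q)\ \text{ between arrivals},\qquad v(a_j-,q)=v(a_j,q+1).
\end{equation}
Also, $v(t,q)=\E\phi(E_k)$, where $k=k(q)=(q-m+1)^+$ and $E_k$ is a sum of $k$ independent exponentials with rate $m\mu$.

\emph{Step 1: $\delta(s,q)$ is nonnegative and nondecreasing in $q$.} At $s=t$ this follows from the assumptions on $\phi$. It is preserved when going backward across an arrival. Between arrivals, the differences $e(q)=\delta(s,q+1)-\delta(s,q)$ satisfy $-\partial_se(0)=-\mu e(0)$ and, for $q\ge1$,
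\begin{multline*}
-\partial_se(q)=\mu\Big[-r(q+1)e(q)+r(q-1)e(q-1)\\
+\big(2r(q)-r(q+1)-r(q-1)\big)\sum_{i<q}e(i)\Big].
\end{multline*}
Since $r$ is concave, this triangular linear system has nonnegative off-diagonal coefficients. So it preserves $e\ge0$ backward in time.

\emph{Step 2: the effect of faster service.} Applying the dot to~\eqref{eq:back} shows that $\E\dot v(s,Q(s))$ is continuous at arrivals, and has derivative $-\mu\E[r(Q)\delta(s,Q)]$ between them. Hence
\[
\dot g=\E\dot v(t,Q(t))+R,\qquad R=\mu\int_{a_1}^t\E\big[r(Q(s))\,\delta(s,Q(s))\big]ds\ge0 .
\]
For $k\ge1$, the density $f_k$ of $E_k$ satisfies $\dot f_k=k(f_{k+1}-f_k)$. Therefore $\dot v(t,q)=k(q)\delta(t,q+1)\ge k(q)\delta(t,q)$ for all $q$, and
\begin{equation}\label{eq:step2}
\dot g\ge\E\big[k(Q(t))\,\delta(t,Q(t))\big]+R .
\end{equation}

\emph{Step 3: the effect of deletions.} Let $H(s)=\E[Q(s)\delta(s,Q(s))]$, which is zero before $a_1$. By~\eqref{eq:back}, its jump at $a_j$ is $\E\delta(a_j,Q(a_j))=g-g_j$. Between arrivals,
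\begin{align*}
H'(s)&=\mu\,\E\big[\big((Q-1)r(Q)-Q\,r(Q-1)\big)\delta(s,Q-1);\,Q\ge1\big]\\
&=-\mu m\,\E\big[\delta(s,Q-1);\,Q>m\big]\ \ge\ -\mu\,\E\big[r(Q)\delta(s,Q)\big],
\end{align*}
where the inequality uses Step 1. Thus $\sum_j(g-g_j)\le H(t)+R$.

If $q<m$, then $\delta(t,q)=0$. Otherwise $k(q)\ge1$ and $q=k(q)+m-1$. So~\eqref{eq:step2} gives
\[
H(t)+R\le\dot g+(m-1)\,\E\delta(t,Q(t)),\qquad \E\delta(t,Q(t))\le\dot g .
\]
Finally, $\delta(t,q)\le\ell/(m\mu)$. This proves~\eqref{eq:elastic}.

\emph{Step 4: integration.} Let $h(p,\mu)=\E\phi(W(\xi X))$. Then $p\,\partial_ph$ is the mean of the left side of~\eqref{eq:elastic}, applied to the list of retained customers. Hence
\[
p\,\partial_ph\le-m\mu\,\partial_\mu h,\qquad p\,\partial_ph\le-\mu\,\partial_\mu h+\frac{(m-1)\ell}{m\mu}.
\]
By the first inequality, $h(y,\mu(y/p)^m)$ is nonincreasing in $y\in[p,1]$. Comparing $y=p$ with $y=1$ gives~\eqref{eq:exp1}. By the second, the derivative of $h(y,\mu y/p)$ in $y$ is at most $(m-1)\ell p/(m\mu y^2)$. Integrating over $[p,1]$ gives~\eqref{eq:exp2}.
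\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $G$ and $p$, and put $\theta=\theta(p)$. If~\eqref{eq:quantile} fails, then the set in it contains a compact set $A$ with $|A|=p$. Apply Lemma~\ref{lem:minmax} to $A$ and to the stretched plan $\sigma=\tau_G/\theta$. Let $u_0\in A$ be the label it provides, and put $t=\tau_G(u_0)$.

Generate the labels under $G$ as follows. Each of the $N$ other customers draws a uniform label $U_i'\in A$. With probability $p$ he keeps it ($\xi_i=1$), and otherwise he replaces it by a uniform label outside $A$. The final labels are independent and uniform on $(0,1)$. List the customers with $U_i'<u_0$ in the order of the $U_i'$. Let $a$ be the vector of their times $\tau_G(U_i')$, and let $X$ and $\xi$ be the corresponding service times and indicators.

Deleting all customers who replaced their labels can only shorten the wait of label $u_0$. Therefore
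\begin{align*}
L_G(u_0)&\ge\E\,\psi\big(t,W(t;a,\xi X)\big)\\
&\ge\E\,\psi\big(t,W(t;a,\theta X)\big)\\
&\ge\theta^d\,\E\,\psi\big(t/\theta,W(t/\theta;a/\theta,X)\big)\ \ge\ \theta^dc .
\end{align*}
For exponential service in case (b), the second inequality is~\eqref{eq:exp1}, conditionally on $N$ and the $U_i'$. In the other cases we condition also on the service times, and use Lemma~\ref{lem:thin} and Jensen's inequality. The third inequality follows from (W2) and~\eqref{eq:degree}. The last expectation is the cost of $u_0$ under $\sigma$, which is at least $c$. This contradicts $u_0\in A$, and proves~\eqref{eq:quantile}.

By~\eqref{eq:quantile} and the continuity of $\theta$, the $p$-quantile of $L_G(U)$ is at least $\theta(p)^dc$ for all $p$. Hence $J(G)\ge c\int_0^1\theta(p)^d\,dp$, which gives (a), (b) and (c).

For (d), take $\theta=p$ and use~\eqref{eq:exp2} with $\ell=\alpha+\beta_2$. With $b=(m-1)\ell/(m\mu)$, the same argument bounds the $p$-quantile from below by $pc-(1-p)b$. So $J(G)\ge(c-b)/2$.
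\end{proof}

\subsection{Tightness and comparison with the fluid model}

\begin{thm}\label{thm:tight}
Consider the Poisson model, with a fixed service distribution and fixed $\alpha,\beta_1,\beta_2$.
\begin{enumerate}
\item[(a)] For the linear cost, $\liminf_{\lambda\to0}\PoA\ge m+1$. If $m=1$, or if service is exponential or constant, then $\PoA\to m+1$ as $\lambda\to0$.
\item[(b)] For $m=1$ and the cost $\psi_d$, every equilibrium has $c>c_f$, and its support starts strictly before $I_f$. Moreover, $\PoA\to d+1$ as $\lambda\to\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Put $\gamma=\alpha+\beta_2$ and $\kappa=1/\beta_1+1/\beta_2$. For $y\ge0$, the linear cost satisfies
\begin{equation}\label{eq:lower}
\psi_1(t,w)\ge\gamma\,(t+w-y/\beta_2)^+\qquad\text{whenever }t\le y/\beta_2 .
\end{equation}
Let $\pi_m=\Prob(N=m)$ and $w_m=\E\min(X_1,\dots,X_m)>0$. By Lemma~\ref{lem:exist}, an equilibrium is supported in $[-c/\beta_1,c/\beta_2]$, and $c=C_F(t_b,1)$. If $N=m$, a customer who is behind everyone starts no earlier than $-c/\beta_1+\min_iX_i$. So~\eqref{eq:lower} gives $c\ge\gamma\pi_m(w_m-\kappa c)$, that is,
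\[
c\ge\frac{\gamma\pi_mw_m}{1+\gamma\kappa\pi_m}.
\]
Now let everyone arrive at 0. The tagged customer does not wait if $N<m$. If $N=m$, he waits only when he is last, which has probability $1/(m+1)$. Hence
\[
\OPT\le\frac{\gamma\pi_mw_m}{m+1}+\frac\gamma\mu\,\E[N;N>m].
\]
As $\lambda\to0$, we have $\pi_m\sim\lambda^m/m!$, while the last term is $O(\lambda^{m+1})$. This proves the lower bound, and Theorem~\ref{thm:main} gives the limit.

(b) By Lemma~\ref{lem:exist}, $\psi_d(t_a,0)=c$. If $t_a$ were positive, arriving at 0 would cost $0<c$. So $t_a=-(c/\beta_1)^{1/d}$. A customer who arrives at $t_b$ behind everyone starts no earlier than $t_a+Z$. Since $Z$ is unbounded, he waits with positive probability. By Jensen's inequality,
\[
c=C_F(t_b,1)>\beta_2\big((t_a+\lambda/\mu)^+\big)^d .
\]
Thus $(c/\beta_1)^{1/d}+(c/\beta_2)^{1/d}>\lambda/\mu$. By~\eqref{eq:cf}, $c>c_f$, and so $t_a<\min I_f$.

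Let $G$ be uniform on $I_f$. Under $G$, work arrives as a compound Poisson process $Y$ with $\E Y(s)=s$, where $s$ is measured from the start of $I_f$. Every wait is at most $2\sup_{s\le\lambda/\mu}|Y(s)-s|$. After division by $\lambda$, this bound tends to zero almost surely, by the strong law of large numbers. It also tends to zero in $L^d$, because it is dominated by $2(Y(\lambda/\mu)+\lambda/\mu)/\lambda$, which converges in $L^d$. Hence $J(G)=c_f/(d+1)+o(\lambda^d)$. Since $c_f$ is a constant times $\lambda^d$, we get $\liminf\PoA\ge d+1$. Theorem~\ref{thm:main}(a) completes the proof.
\end{proof}

For $d=1$, the first claim of (b) is the comparison of starting times that was observed numerically in~\cite{SK}.

\begin{remark}
For one server and linear cost, the bound 2 is never attained: $\PoA<2$ whenever $\E N<\infty$ and $\E Z>0$.

To see this, suppose that $L_G<y$ on a compact set $A$ of measure $p$. The labels in $A$ arrive during $[-y/\beta_1,y/\beta_2]$. Let $Z_A$ be the work of the other customers with labels in $A$. Applying~\eqref{eq:lower} to the label $\max A$ gives
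\[
y>\gamma\,\E(Z_A-\kappa y)^+\ge\gamma p\,(\E Z-\kappa y\,\E N).
\]
So the $p$-quantile of $L_G(U)$ is at least $p\gamma\E Z/(1+\gamma\kappa p\,\E N)$, for every $G$. In an equilibrium with $c>0$ we have $t_a<0$. Some work is then done before time 0 with positive probability, so $c\le C_F(0)<\gamma\E Z$. The new bound therefore exceeds $pc$ for small $p$. Together with~\eqref{eq:quantile}, this gives $\OPT>c/2$.
\end{remark}

\section{The case with opening and closing time constraints}\label{sec:cons}

\subsection{Constraints at the preferred time}

In the \emph{concert game} of~\cite{JS}, and of~\cite{H} without a closing time, the servers start to work at time 0. Customers may arrive earlier, and they keep their places in line. A customer pays $\alpha$ per unit of waiting, and $\beta$ per unit of time from 0 until he starts service. The version without early arrivals is our model with $T_1=0$, $T_2=\infty$ and $\beta_2=\beta$.

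\begin{thm}\label{thm:concert}
Theorem~\ref{thm:main} holds whenever $T_1,T_2\in\{0,\infty\}$. Theorems~\ref{thm:main} and~\ref{thm:tight}(a) also hold in the concert game, with $d=1$ and with $\beta$ in place of $\beta_2$.
\end{thm}

\begin{proof}
The proof of Theorem~\ref{thm:main} uses $I$ only to ensure that the stretched plan $\tau_G/\theta$ takes values in $I$. This is so when $T_1,T_2\in\{0,\infty\}$.

In the concert game, let $w$ denote the wait after time $t^+$. It equals $W(t^+;a^+,x)$, where $a^+$ is taken entrywise. The cost is $\alpha t^-+\beta t^++(\alpha+\beta)w$, which has degree 1. The modified waiting time satisfies (W1) and (W2), and Lemmas~\ref{lem:thin} and~\ref{lem:exp} apply to the times $t^+$ and $a^+$. So Lemmas~\ref{lem:exist} and~\ref{lem:minmax} and the proof of Theorem~\ref{thm:main} are unchanged. For the lower bound, note that $t_b\le c/\beta$ and that no service starts before 0. Hence $c\ge(\alpha+\beta)\pi_m(w_m-c/\beta)$, and the rest of the proof of Theorem~\ref{thm:tight}(a) is the same.
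\end{proof}

\subsection{General opening and closing times}

A single constraint away from the preferred time rules out a uniform bound.

\begin{prop}\label{prop:unbounded}
In the Poisson model with one exponential server and linear cost, the PoA is unbounded over the instances with $T_1=\infty$ and $0<T_2<\infty$. It is also unbounded over those with $0<T_1<\infty$ and $T_2=\infty$.
\end{prop}

\begin{proof}
Let $\mu=\alpha=1$ and $0<\varepsilon<1/2$. In the first case take $T_2=(1-\varepsilon)\lambda$, $\beta_1=1$ and $\beta_2=\varepsilon^2$. By Lemma~\ref{lem:exist},
\[
c=C_F(t_b,1)\ge\E(t_a+Z-t_b)\ge-c+\lambda-T_2,
\]
so $c\ge\varepsilon\lambda/2$. As in the proof of Theorem~\ref{thm:tight}(b), the uniform distribution on $[-\varepsilon\lambda,T_2]$ has mean wait $o(\lambda)$ as $\lambda\to\infty$. Its cost is at most $\varepsilon^2\lambda+o(\lambda)$.

In the second case take $T_1=(1-\varepsilon)\lambda$, $\beta_1=\varepsilon^2$ and $\beta_2=1$. If everyone arrives at $-T_1$, then $c\ge\lambda/2$. Otherwise $c=C_F(t_b,1)\ge\E(Z-T_1)=\varepsilon\lambda$. The uniform distribution on $[-T_1,\varepsilon\lambda]$ costs at most $\varepsilon^2\lambda+o(\lambda)$.

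In both cases $\liminf_{\lambda\to\infty}\PoA\ge1/(2\varepsilon)$, and $\varepsilon$ is arbitrary.
\end{proof}

A guarantee of another kind survives under all constraints, and it needs neither convexity nor a growth condition on the cost.

\begin{thm}\label{thm:double}
Consider the Poisson model with any $m$, any $T_1,T_2$, any service distribution, and any continuous cost $\psi\ge0$ that is nondecreasing in $w$. Let $c<\infty$ be an equilibrium cost for mean population $\lambda$. Then for mean population $\lambda'>\lambda$, every strategy has expected total cost at least $(\lambda'-\lambda)c$. In particular, the total equilibrium cost $\lambda c$ is at most the optimal total cost for mean population $2\lambda$.
\end{thm}

\begin{proof}
Let $G$ be a strategy for mean population $\lambda'$, and put $p=\lambda/\lambda'$. Suppose that $|\{u:L_G(u)<c\}|>p$, and choose a compact subset $A$ of this set with $|A|=p$. The number of other customers with labels in $A$ is Poisson with mean $\lambda$, and their labels are independent and uniform on $A$. Deleting all the rest lowers the costs. So Lemma~\ref{lem:minmax}, with $\sigma=\tau_G$, gives $u_0\in A$ with $L_G(u_0)\ge c$, a contradiction. Hence $\lambda'J(G)\ge\lambda'(1-p)c=(\lambda'-\lambda)c$.
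\end{proof}

The proof also applies when the servers start at 0 and early arrivals wait for them. It thus covers the original model of Glazer and Hassin~\cite{GH}.

\section{Conclusions}\label{sec:concl}

With one server, the factor 2 of the fluid bottleneck is the exact worst case of the stochastic game, whatever the laws of the population and the service times. In the Poisson model it is approached in both light and heavy traffic. With $m$ exponential servers the worst case is $m+1$. It arises in light traffic, where a customer is delayed only if $m$ others are ahead of him. By Theorem~\ref{thm:main}(d), the ratio can be much larger than 2 only when the optimal cost per customer is at most of the order of the cost of waiting for one service.

Two constants are not determined here. For $m\ge2$ and general service times, we have shown only that the worst PoA for linear costs lies between $m+1$ and $4(m+1)$. We expect the lower value to be correct for i.i.d.\ service times. We also do not claim that $md+1$ is tight when both $m$ and $d$ exceed one. Finally, our results concern symmetric equilibria of customers with identical preferences. When preferred times differ, the ratio can be arbitrarily large already in the fluid model~\cite{JDE}, so any extension in that direction must depend on the amount of heterogeneity.

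\end{document}
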